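\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}

\title{Monte Carlo Optimistic Policy Iteration Beyond Independent Sampling:
A Logarithmic Threshold and a Counterexample for Every Sweep Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsitsiklis~\cite{Tsitsiklis} and Liu~\cite{Liu} showed that sample-average Monte
Carlo optimistic policy iteration converges when the updated states are drawn
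independently, and Chen~\cite{Chen} showed that unnormalized frequencies can make
the method cycle. We show that convergence also depends on the order of the
updates. On a five-state MDP, the sample-average recursion can converge to a wrong
limit under \emph{every} schedule that updates each state once per sweep, whether
the order is cyclic, reshuffled or adaptive. Noise in the returns removes this
failure, up to a threshold that we locate within a constant factor. Suppose that
any policy can by chance look as good as the best one and as bad as the worst one.
Then the recursion converges almost surely, at every discount factor, whenever the
visit counts stay within $c\log t$ of fixed proportions, up to a martingale. This
covers all sweeps and all irreducible Markov samplers. Conversely, on an open set
of eight-state MDPs with a globally convergent mean field, a deterministic schedule
whose counts agree within $C\log t$ fails even with Gaussian noise.
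\end{abstract}

\section{Introduction}\label{sec:intro}

Monte Carlo optimistic policy iteration (MC-OPI) simulates one trajectory under the
current greedy policy, updates the value estimate of the starting state, and
immediately recomputes the greedy policy. In the textbook form of Monte Carlo
control~\cite{SB}, each estimate is an average of past returns:
\begin{equation}\label{eq:rec}
  J_{t+1}=J_t+\frac{1}{N+n_{t+1}(I_t)}\,e_{I_t}\bigl(R_t-J_t(I_t)\bigr),
  \qquad n_t(i)=\#\{s<t:I_s=i\}.
\end{equation}
Here $I_t$ is the updated state, $R_t$ is the return, and $N\ge0$ is the weight of
the initial estimate.

Existing theory explains this recursion through update frequencies. If the $I_t$
are independent with a fixed positive law $q$, the stepsizes in \eqref{eq:rec}
cancel $q$. The mean field is then
\begin{equation}\label{eq:ode}
  \dot J=J^{\mu(J)}-J,
\end{equation}
where $\mu(J)$ is greedy for $J$, and $J_t$ converges to the optimal value $J^*$
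\cite{Tsitsiklis,Liu}. With a scalar stepsize, $q$ remains in the mean field, and
Chen~\cite{Chen} proved that it can create an attracting cycle. He asked whether
normalizing by empirical frequencies always restores convergence, or whether other
pathologies remain.

States are often not drawn independently. An implementation may loop over a table,
reshuffle a list of starting states, or take them from an exploratory Markov chain.
All these schemes have fixed frequencies and the same mean field \eqref{eq:ode}, and
the first two are better balanced than independent sampling. One would expect the
convergence theorem to carry over. We show that it does not, and we determine how
far noise in the returns repairs it.

\paragraph{Contributions.}
Call $\|n_t-tq\|_\infty$ the discrepancy of the schedule.
\begin{enumerate}[leftmargin=2em]
\item Under an overlap condition on the returns, \eqref{eq:rec} converges almost
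surely on every finite discounted MDP, for every adaptive schedule whose discrepancy
is $o(\log t)$ up to a martingale (Theorem~\ref{thm:conv}). Gaussian noise of any
positive variance is enough for overlap.
\item The order $\log t$ is sharp. A fixed schedule with uniform frequencies and
discrepancy $O(\log t)$ fails on an open set of MDPs, with or without overlap
(Theorem~\ref{thm:log}).
\item Without overlap, even bounded discrepancy is not enough, however the order is
chosen. For each $B$, a single MDP defeats all schedules whose counts stay within
$B$ of uniform (Theorem~\ref{thm:all}). In particular, sampling without replacement
can fail surely on an MDP where sampling with replacement succeeds almost surely.
\end{enumerate}
None of the proofs is computer-assisted.

\paragraph{Organization.}
Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:model} fixes the
model, and Section~\ref{sec:main} states the theorems. They are proved in
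Sections~\ref{sec:conv}--\ref{sec:all}, with one construction deferred to
Appendix~\ref{app:controller}. Section~\ref{sec:mech} explains why the mean field
misses the failure, and Section~\ref{sec:disc} lists limitations and open problems.

\section{Literature review and relation to prior work}\label{sec:lit}

\paragraph{Convergence of optimistic policy iteration.}
Tsitsiklis~\cite{Tsitsiklis} treats synchronous updates and independent uniform
selection. Liu~\cite[Proposition~15]{Liu} proves convergence with stepsizes
$1/n_t(i)$ when the states are drawn independently from any fixed positive law.
Oliviers and Vinnicombe~\cite{OV1,OV2} allow varying sampling laws in the
action-value algorithm. They require each pair to have probability bounded below at
every step, and the actions of a state to have equal expected stepsizes at every
step. Thus the asynchronous results all rest on a balance that holds, at least
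asymptotically, in one-step conditional expectation. Sweeps and Markov samplers do
not have it. General update orders have been handled under restrictions on the MDP,
such as a discount factor below $1/2$~\cite{DF} or a feed-forward
structure~\cite{WYSR}.

\paragraph{Counterexamples.}
Bertsekas and Tsitsiklis~\cite[Example~5.12]{BT} and Delattre and
Fournier~\cite{DF} obtain nonconvergence from strongly unbalanced updates.
Chen~\cite{Chen} uses fixed unequal frequencies and a scalar stepsize. Oliviers and
Vinnicombe~\cite{OV2} exhibit suboptimal limits with sample averages, using a
sampling law that changes with the greedy policy. In each case the effective update
rates are unequal, and the failure already appears in the mean field. In our
examples all rates are equal.

\paragraph{Ideas used in the proofs.}
Lemma~\ref{lem:path} is a pathwise, two-sided form of the Bellman residual
computation in~\cite{Tsitsiklis}. Oliviers and Vinnicombe~\cite{OV1} showed that
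balanced updates improve the policy monotonically, and that finitely many
improvements can be chained with positive probability. We use both ideas. Their
argument starts each improvement by forcing a favorable choice of updates, which a
prescribed schedule does not permit. We instead change the law of the returns so as
to imitate a frozen policy, and use this to bound the number of policy switches.
Trapping the recursion on a small-noise event, as in Section~\ref{sec:log}, is also
the strategy of~\cite{Chen}. Lemma~\ref{lem:feedback} is in the spirit of Blackwell
approachability~\cite{Blackwell}.

\section{Sample-average MC-OPI and its schedules}\label{sec:model}

Consider an MDP with states $\{1,\dots,n\}$, finitely many actions at each state,
transition probabilities $P(i,a,j)$, and discount factor $0<\alpha<1$. A one-stage
cost may be random and may depend on the successor state; its mean is $g(i,a)$. For
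a deterministic stationary policy $\mu$, put
\[
  Q_i(a;J)=g(i,a)+\alpha\sum_jP(i,a,j)J(j),\qquad
  (T_\mu J)(i)=Q_i(\mu(i);J),\qquad TJ=\min_\mu T_\mu J.
\]
The fixed points of $T_\mu$ and $T$ are $J^\mu$ and $J^*$, and $\mu$ is greedy for
$J$ if $T_\mu J=TJ$. Minima and inequalities of vectors are componentwise, and
$\|\cdot\|$ is the maximum norm. We use two standard facts: $T_\mu J\le J$ implies
$J^\mu\le J$, and $\|J-J^*\|\le\|TJ-J\|/(1-\alpha)$.

\subsection{Sampling model}

Let $\F_t=\sigma(I_s,R_s:s<t)$. The policy $\mu_t$ is greedy for $J_t$, with a fixed
measurable rule for ties. A \emph{schedule} specifies the law of $I_t$ given $\F_t$,
so it may depend on the estimates. Given $\F_t$ and $I_t$, the return $R_t$ has law
$\nu_{I_t,\mu_t}$, where $\nu_{i,\mu}$ has mean $J^\mu(i)$ and finite variance.
Summing \eqref{eq:rec} gives, for $s\le t$,
\begin{equation}\label{eq:sum}
  \bigl(N+n_t(i)\bigr)\bigl(J_t(i)-J_s(i)\bigr)
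  =\sum_{s\le r<t,\ I_r=i}\bigl(R_r-J_s(i)\bigr).
\end{equation}

We say that the returns \emph{overlap} if, for all $i$ and $\mu$,
\begin{equation}\label{eq:overlap}
  \nu_{i,\mu}\bigl((-\infty,J^*(i)]\bigr)>0
  \qquad\text{and}\qquad
  \nu_{i,\mu}\bigl([\max\nolimits_{\mu'}J^{\mu'}(i),\infty)\bigr)>0 .
\end{equation}
This holds if the costs carry independent Gaussian noise. It also holds if all
return laws have the same finite support, as for success-or-failure returns where
neither outcome is ever certain.

\subsection{Discrepancy}

Let $q$ be a probability vector with positive entries, and let $B_t\ge1$ be a
deterministic nondecreasing sequence. A schedule has frequencies $q$ and
\emph{discrepancy $B_t$ up to a martingale} if, almost surely,
\begin{equation}\label{eq:disc}
  \|n_t-tq-M_t\|\le B_t\qquad\text{for all }t.
\end{equation}
Here $M$ is an $(\F_t)$-martingale with $M_0=0$ and uniformly bounded increments,
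and $M_{t+1}$ is determined by $\F_t$ and $I_t$. When $M=0$, we say simply that the
schedule has \emph{discrepancy $B_t$}.

A \emph{sweep schedule} lists a permutation of the states in each successive block
of $n$ steps. It has uniform frequencies and discrepancy $1$, however the
permutations are chosen. Every periodic schedule that visits all states has bounded
discrepancy. Suppose next that $\Prob(I_t=j\mid\F_t)=K(I_{t-1},j)$, where $K$ is
irreducible with stationary law $q$. The Poisson equation $h(i)-(Kh)(i)=e_i-q$ has a
solution, and
\[
  n_t-tq=\sum_{s=1}^{t-1}\bigl(h(I_s)-(Kh)(I_{s-1})\bigr)+h(I_0)-(Kh)(I_{t-1}).
\]
Hence such a Markov sampler has bounded discrepancy up to a martingale.

\section{Main results}\label{sec:main}

\begin{theorem}[Convergence below the logarithmic threshold]\label{thm:conv}
Fix a finite discounted MDP with overlapping returns, a positive probability vector
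$q$, and a bound on the increments of $M$. There is $c>0$ with the following
property. If the schedule satisfies \eqref{eq:disc} with $B_t\le c\log t$ for all
large $t$, then for every $N\ge0$ and every $J_0$, almost surely, $\mu_t$ is optimal
for all large $t$ and
\[
  \|J_t-J^*\|=O(t^{-1/2}\log t).
\]
In particular, this holds for all sweep schedules, all periodic schedules that visit
every state, and all irreducible Markov samplers.
\end{theorem}

A return law is $\varsigma$-sub-Gaussian if
$\E e^{\lambda(R-\E R)}\le e^{\varsigma^2\lambda^2/2}$ for all real $\lambda$.
Bounded returns, such as the geometric-horizon estimator of~\cite{Chen}, have this
property for some $\varsigma$. So do bounded returns with independent Gaussian noise
added.

\begin{theorem}[Failure at logarithmic discrepancy]\label{thm:log}
Let $1/\sqrt2<\alpha<1$. There is a nonempty open set $\mathcal O$ of MDPs with
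discount factor $\alpha$, eight states and at most two actions per state, with the
following property. For every $\varsigma>0$ and $\delta\in(0,1)$ there is a
deterministic schedule, with uniform frequencies and discrepancy $O(\log t)$, such
that for every MDP in $\mathcal O$ and all $\varsigma$-sub-Gaussian return laws:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For all large $N$ there is a nonempty open set of initial estimates from
which, with probability at least $1-\delta$, $\|J_t-J^*\|\ge1$ for all $t$.
\item If all return laws have support $\R$, then for every $N\ge0$ and every $J_0$
we have $\liminf_t\|J_t-J^*\|\ge1$ with positive probability.
\end{enumerate}
\end{theorem}

The returns in (b) overlap. On those instances there are therefore constants
$0<c<C$ such that every uniform-frequency schedule with discrepancy eventually below
$c\log t$ succeeds, and some such schedule with discrepancy eventually below
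$C\log t$ fails.

\begin{theorem}[Failure of every balanced order]\label{thm:all}
For every $n\ge5$ and $B\ge1$ there is $\alpha_0<1$ such that, for each
$\alpha\in(\alpha_0,1)$, there are an $n$-state MDP and a vector $J^\infty\ne J^*$
with the following property. Let $R_t$ be the discounted cost of a complete
trajectory. For all large $N$ there is a nonempty open set of initial estimates from
which, for \emph{every} sequence $(I_t)$ with $\sup_t\|n_t-t\one/n\|\le B$,
\[
  J_t\to J^\infty
  \qquad\text{and}\qquad
  \|J^{\mu_t}-J^*\|\ge1\quad\text{for all }t.
\]
The case $B=1$ includes all sweep schedules.
\end{theorem}

\section{Convergence below the threshold}\label{sec:conv}

Write $v_t=J^{\mu_t}$, and call $t\ge1$ a \emph{switch} if $v_t\ne v_{t-1}$. We
first show that failure requires many switches, and then that overlap makes switches
rare. Let $\Sigma_t$ be one plus the number of switches in $[1,t]$, and put
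\[
  Z_t=\sum_{r<t}e_{I_r}\bigl(R_r-v_r(I_r)\bigr),\qquad
  \omega_t=1+\max_{s\le t}\bigl(\|n_s-sq\|+\|Z_s\|\bigr).
\]
The increments of the martingales $Z$ and $M$ have bounded second moments. By
martingale convergence and Kronecker's lemma, the hypotheses of
Theorem~\ref{thm:conv} give, almost surely,
\begin{equation}\label{eq:lln}
  \omega_t=O(t^{1/2}\log t),\qquad
  \limsup_t\|J_t\|<C_0:=1+\max_\mu\|J^\mu\|.
\end{equation}
The second statement follows from the first and \eqref{eq:sum}.

\begin{lemma}[Few switches imply convergence]\label{lem:path}
On any path with $\sup_t\|J_t\|<\infty$, we have
$\|J_t-J^*\|=O(\omega_t\Sigma_t^2/t)$.
\end{lemma}

\begin{proof}
Fix $t$ and let $s\le t$. By \eqref{eq:sum},
\[
  (N+n_s(i))J_s(i)=NJ_0(i)+Z_s(i)+\sum_{r<s}\one_{\{I_r=i\}}v_r(i).
\]
Replace the indicator by $q_i$. The error is $O(\omega_t)$ on each of the at most
$\Sigma_t$ intervals where $v_r$ is constant. Since $N+n_s(i)=sq_i+O(\omega_t)$, we
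get $sJ_s=\sum_{r<s}v_r+O(\omega_t\Sigma_t)$. As $T_\mu$ is affine,
\begin{equation}\label{eq:resid}
  X_s^\mu:=s(T_\mu J_s-J_s)=\sum_{r<s}(T_\mu v_r-v_r)+O(\omega_t\Sigma_t)
\end{equation}
for every $\mu$. Let $X_s=\min_\mu X_s^\mu=X_s^{\mu_s}$.

Suppose that $v_r$ is constant for $a\le r\le b$. The summands of \eqref{eq:resid}
with $a\le r<b$ vanish both for $\mu=\mu_a$ and for $\mu=\mu_b$. Hence
\[
  X_b\le X_b^{\mu_a}=X_a+O(\omega_t\Sigma_t),\qquad
  X_a\le X_a^{\mu_b}=X_b+O(\omega_t\Sigma_t).
\]
By \eqref{eq:resid}, a single step also changes $X$ by $O(\omega_t\Sigma_t)$. Adding
over the intervals and the switches, and using $X_0=0$, gives
$t\|TJ_t-J_t\|=O(\omega_t\Sigma_t^2)$.
\end{proof}

Let $\Delta$ be the smallest positive number of the form $(T_{\mu'}J^\mu-J^\mu)(i)$,
or $1$ if there is none. Put $q_{\min}=\min_iq_i$, and fix $0<\eps\le q_{\min}/2$
with $(8C_0+2)\eps/q_{\min}<\Delta/2$. Call a time $s$ \emph{regular} if
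$\|J_s\|\le C_0$ and $\|N\one+n_s-sq\|\le\eps s$. By \eqref{eq:lln}, almost surely
all large times are regular.

\begin{lemma}[Balanced evaluation improves the policy]\label{lem:improve}
Let $s$ be regular and $t=s+m>s$. Suppose that
\begin{equation}\label{eq:balanced}
  \|n_t-n_s-mq\|\le\eps m,\qquad
  \Bigl\|\sum_{s\le r<t}e_{I_r}\bigl(R_r-v_s(I_r)\bigr)\Bigr\|\le\eps m.
\end{equation}
Then $v_t\le v_s$.
\end{lemma}

\begin{proof}
Both $(N+n_t(i))/t$ and $(n_t(i)-n_s(i))/m$ are within $\eps$ of $q_i$. So
\eqref{eq:sum} gives
\[
  J_t=\frac st\,J_s+\frac mt\,(v_s+E),\qquad
  \|E\|\le\frac{2\eps\cdot2C_0+\eps}{q_{\min}/2}<\frac\Delta2.
\]
Suppose that $(T_\mu v_s)(i)>v_s(i)$ for some $\mu$ and $i$. The affine function
$J\mapsto(T_\mu J-T_{\mu_s}J)(i)$ is nonnegative at $J_s$, and is at least
$\Delta-2\|E\|>0$ at $v_s+E$. It is therefore positive at $J_t$, and $\mu$ is not
greedy for $J_t$. Thus $T_{\mu_t}v_s\le v_s$, which implies $v_t\le v_s$.
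\end{proof}

The second inequality in \eqref{eq:balanced} asks the returns to behave as if the
policy had been frozen at time $s$. Overlap makes this possible. For each $i$, $\mu$
and policy value $v$, condition $\nu_{i,\mu}$ on $\{R\le v(i)\}$ and on
$\{R\ge v(i)\}$. Both events have positive probability by \eqref{eq:overlap}, and
some mixture $\nu^v_{i,\mu}$ of the two conditional laws has mean $v(i)$. When
$v=J^\mu$, take $\nu^v_{i,\mu}=\nu_{i,\mu}$ instead. There are finitely many of
these laws, so for some constant $D\ge2$,
\begin{equation}\label{eq:density}
  d\nu^v_{i,\mu}/d\nu_{i,\mu}\le D\qquad\text{for all }i,\mu,v.
\end{equation}
In particular their second moments are bounded. Let $V$ be the number of distinct
vectors $J^\mu$.

\begin{lemma}[Switching can stop]\label{lem:stop}
There is a constant $\Lambda$, depending only on the data fixed in
Theorem~\ref{thm:conv}, with the following property. Let $H\ge1$ be an integer, let
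$L=\lceil\Lambda B_{2H}\rceil$, and let $\rho$ be the smaller of $2H$ and the first
irregular time $t\ge H$. For every stopping time $s$ with $H\le s\le\rho$,
\[
  \Prob\bigl(\text{at most $V(L+1)$ switches occur in }(s,\rho)\bigm|\F_s\bigr)
  \ge p:=2^{-V}D^{-VL}.
\]
\end{lemma}

\begin{proof}
Define stopping times by $s_0=s$ and
\[
  s_{k+1}=\rho\wedge\inf\{t\ge s_k+L:v_t\ne v_{s_k}\},\qquad 0\le k<V.
\]
Define a law $\widetilde\Prob$ by keeping the schedule and drawing $R_r$ from
$\nu^{v_{s_k}}_{I_r,\mu_r}$ whenever $s_k\le r<s_{k+1}$. This alters the law of
$R_r$ only if $v_r\ne v_{s_k}$, which can happen only in the first $L$ steps of the
stage $[s_k,s_{k+1})$. Thus $\widetilde\Prob$ agrees with $\Prob$ on $\F_s$, and
\eqref{eq:density} gives $d\widetilde\Prob/d\Prob\le D^{VL}$. In particular
\eqref{eq:disc} still holds almost surely. Also, $M$ is still a martingale, because
its increment at step $r$ is determined before $R_r$ is drawn.

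Work under $\widetilde\Prob$ and condition on $\F_{s_k}$. The processes
\[
  M_{s_k+m}-M_{s_k},\qquad
  \sum_{s_k\le r<s_k+m}e_{I_r}\bigl(R_r-v_{s_k}(I_r)\bigr),\qquad m\ge0,
\]
stopped at time $s_{k+1}$, are martingales. The conditional second moments of their
increments are at most some constant $C_1$. Apply Doob's inequality on each range
$2^jL\le m<2^{j+1}L$. The probability that one of the $2n$ coordinates exceeds
$\eps m/2$ in absolute value for some $m\ge L$ is at most
\[
  2n\sum_{j\ge0}\frac{C_12^{j+1}L}{(\eps2^jL/2)^2}=\frac{32nC_1}{\eps^2L}.
\]
Take $\Lambda=\max(64nC_1/\eps^2,\,4/\eps)$. Then this probability is at most $1/2$,
and $2B_{2H}\le\eps L/2$. Outside that event, if $s_{k+1}<\rho$, then $s_k$ is
regular and \eqref{eq:balanced} holds between $s_k$ and $s_{k+1}$. By
Lemma~\ref{lem:improve}, with conditional probability at least $1/2$,
\[
  s_{k+1}=\rho\qquad\text{or}\qquad
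  v_{s_{k+1}}\le v_{s_k}\ \text{ and }\ v_{s_{k+1}}\ne v_{s_k}.
\]
Given $\F_s$, this holds for all $k<V$ with $\widetilde\Prob$-probability at least
$2^{-V}$. In that case $s_V=\rho$, since there are only $V$ policy values. Every
switch in $(s_k,s_{k+1}]$ lies in $(s_k,s_k+L]\cup\{s_{k+1}\}$, so there are at most
$V(L+1)$ in total. The density bound transfers the estimate to $\Prob$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Choose $c$ so that $cV\Lambda\log D=1/5$. Then $L=O(\log H)$ and
$p^{-1}=O(H^{1/5})$. Put $W=V(L+1)+1$. Apply Lemma~\ref{lem:stop} at time $H$ and at
every $W$th switch after it. The probability of at least $jW$ switches in $(H,\rho)$
is at most $(1-p)^j$. For $j=\lceil p^{-1}\log H\rceil$ this is at most $1/H$.

Let $H$ run through the powers of two. Almost surely $\rho=2H$ for all large $H$,
and the Borel--Cantelli lemma gives $\Sigma_t=O(t^{1/5}\log^2t)$.
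Lemma~\ref{lem:path} and \eqref{eq:lln} now give
$\|J_t-J^*\|=O(t^{-1/10}\log^5t)\to0$.

A suboptimal policy $\mu$ has $T_\mu J^*\ne TJ^*$, so it is not greedy near $J^*$.
Hence $\mu_t$ is eventually optimal and $\Sigma_t$ is bounded. A second application
of Lemma~\ref{lem:path} gives the stated rate.
\end{proof}

\begin{remark}[Action values]
The proof uses only that the $T_\mu$ are finitely many maps of the form
$g_\mu+\alpha P_\mu J$ with $P_\mu$ stochastic, and that a greedy policy attains
their minimum. The maps
$(T_\mu Q)(i,a)=g(i,a)+\alpha\sum_jP(i,a,j)Q(j,\mu(j))$ have the same properties.
Theorem~\ref{thm:conv} therefore also holds for model-free, initial-visit Monte
Carlo exploring starts, with state--action pairs in place of states.
\end{remark}

\section{A counterexample at logarithmic discrepancy}\label{sec:log}

\subsection{The MDP and the schedule}

Let $\theta=(1-\alpha^2)/\alpha^2$, so that $0<\theta<1$. For a large number $\ell$,
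put $a_1=\ell+\frac{11}4$ and $a_2=\ell+\frac{17}4$, and define
\begin{equation}\label{eq:y}
\begin{aligned}
 y_1(J)&=J(3)+J(4)-6J(1)-3J(2)-\tfrac32+a_1(J(5)-1)+(7-a_1)(J(6)+1),\\
 y_2(J)&=J(3)+J(4)-3J(1)-6J(2)+\tfrac32+a_2(J(5)-1)+(7-a_2)(J(6)+1).
\end{aligned}
\end{equation}
The entries of $\nabla y_i$ sum to zero, and $y_i(0)=-2\ell$. As $\ell\to\infty$,
$\|(\theta/\ell)\nabla y_i\|_1\to2\theta<2$. We can therefore fix $\ell$ and
probability vectors $p_{i,\pm1}$ on $\{1,\dots,6\}$ with
$p_{i,-1}-p_{i,+1}=(\theta/\ell)\nabla y_i$.

States $1,\dots,6$ have one action, of cost zero, which leads to state $7$ or $8$
with equal probability. For $i=1,2$, state $6+i$ has actions $\sigma_i=\pm1$, with
cost $\alpha\theta\sigma_i$ and transition law $p_{i,\sigma_i}$. Under the policy
$(\sigma_1,\sigma_2)$, states $1,\dots,6$ share one value $u$. It solves
$u=\alpha^2\theta(\sigma_1+\sigma_2)/2+\alpha^2u$, so
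\[
  u=\frac{\sigma_1+\sigma_2}{2}\in\{-1,0,1\}.
\]
Moreover,
\begin{equation}\label{eq:gap}
  y_i(J)=\frac{\ell}{\alpha\theta}\bigl(Q_{6+i}(-1;J)-Q_{6+i}(+1;J)\bigr).
\end{equation}
Thus the greedy $\sigma_i$ is the sign of $y_i(J)$ whenever $y_i(J)\ne0$.

Let $\eta>0$ be small. In this section, constants in $O(\eta)$ depend only on
$\ell$. For a nearby MDP, define $y_i$ by \eqref{eq:gap}. Let $\mathcal O$ be an
open neighborhood of the above $(P,g)$ in which all policy values, and all
coefficients of $y_1$ and $y_2$, change by less than $\eta$. We write $u_t$ for
$(\sigma_1+\sigma_2)/2$ under $\mu_t$.

The schedule consists of rounds $k=1,2,\dots$. Fix $\beta\ge\max(3,1/\eta)$, and let
$b=b_k=\lceil\beta\log(k+\beta)\rceil$. Round $k$ is the word
\begin{equation}\label{eq:word}
  1^{2b}\,2^{2b}\,3^{b}\,4^{3b}\,5^{4b}\,7^{4b}\qquad
  2^{2b}\,1^{2b}\,4^{b}\,3^{3b}\,6^{4b}\,8^{4b},
\end{equation}
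where $j^r$ is a block of $r$ consecutive updates of state $j$. Each state is updated
$4b$ times per round, so the discrepancy is $O(\log t)$. Put
\[
  h_k=\frac{b_k}{N+4\sum_{l<k}b_l}.
\]
Then $h_k\to0$, and $h_k\le\eta$ for all $k$ if $N$ is large. Since
$0\le b_{k+1}-b_k\le2$, we have $h_{k+1}/h_k=1+O(\eta)$ whenever $h_k\le\eta$.

\subsection{The trap}

Let $\mathcal T_k$ be the set of $J$ satisfying the following conditions.
\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $J(3)$, $J(4)$, $J(5)$, $J(6)$ are within $2\eta$ of $[-\frac34,-\frac12]$,
$[\frac12,\frac34]$, $\{1\}$, $\{-1\}$ respectively, and $|J(7)|,|J(8)|\le3$.
\item The vector $Y=(y_1(J),y_2(J))/h_k$ has $-Y_1\in[\frac12,4]$ and
$Y_1/2-Y_2\in[\frac12,4]$.
\end{enumerate}
This set has nonempty interior, because $(J(1),J(2))\mapsto(y_1,y_2)$ is invertible
when the other coordinates are fixed. Call round $k$ \emph{quiet} if
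$|\sum_r(R_r-J^{\mu_r}(I_r))|\le\eta b_k$ over every time interval inside it.

\begin{lemma}[Attraction to zero]\label{lem:relay}
Let $z_0\le0$, $z_1,z_2,\dots$ be a real sequence with steps of size at most $\eps$,
and let $\lambda>0$. Suppose that $z_t-z_s\ge\lambda(t-s)-\eps$ whenever
$z_s,\dots,z_{t-1}<0$, and that $z_t-z_s\le\eps$ whenever $z_s,\dots,z_{t-1}>0$.
Then
\[
  \min(z_0+\lambda t,0)-2\eps\le z_t\le2\eps\qquad\text{for all }t.
\]
\end{lemma}

\begin{proof}
If $z_t\ne0$, take the longest stretch $z_s,\dots,z_t$ of constant sign. Either
$|z_s|\le\eps$, or $s=0$ and the sign is negative. Apply the hypothesis to this
stretch.
\end{proof}

\begin{proposition}[Invariance]\label{prop:trap}
Let $\eta$ be small enough and $h_k\le\eta$. If round $k$ starts in $\mathcal T_k$
and is quiet, then it ends in $\mathcal T_{k+1}$, and $J_t(5)=1+O(\eta)$ throughout.
\end{proposition}

\begin{proof}
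At the start, $y_1$ and $y_2$ are $O(\eta)$. Solving \eqref{eq:y} gives
\[
  J(1)=-\tfrac12+\tfrac19\bigl(J(3)+J(4)\bigr)+O(\eta),\qquad
  J(2)=\tfrac12+\tfrac19\bigl(J(3)+J(4)\bigr)+O(\eta).
\]
By \eqref{eq:sum} and quietness, each coordinate moves by $O(h_k)$ during the round.
So throughout the round $J(5)=1+O(\eta)$, $J(6)=-1+O(\eta)$, and
\begin{equation}\label{eq:ranges}
  -J(1),\ J(2)\in[0.4,0.6],\qquad -J(3),\ J(4)\in[0.4,0.8].
\end{equation}
Over any interval $[s,t)$ inside a block of state $j$, \eqref{eq:sum} shows that $Y$
changes by
\begin{equation}\label{eq:move}
  \frac{d_j}{b}\sum_{s\le r<t}\bigl(u_r-J_s(j)\bigr)+O(\eta),
\end{equation}
where $d_j\in\R^2$ is the coefficient of $J(j)$ in \eqref{eq:y}. Here
\[
  d_1=(-6,-3),\quad d_2=(-3,-6),\quad d_3=d_4=(1,1),\quad d_7=d_8=0.
\]
Single steps of $Y$ are $O(\eta)$, since $b\ge1/\eta$. Let $x\in[\frac12,4]$ be the
initial value of $Y_1/2-Y_2$. We follow the first half of \eqref{eq:word}.

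\smallskip\noindent\emph{Block $1^{2b}$.}
Here $Y_1/2-Y_2=x+O(\eta)$. As long as $Y_1\le\frac12$, we therefore have $Y_2<0$, so
$u=-1$ when $Y_1<0$ and $u=0$ when $Y_1>0$. By \eqref{eq:ranges} and
\eqref{eq:move}, Lemma~\ref{lem:relay} applies to $Y_1$ with $\lambda=2.4/b$ and
$\eps=O(\eta)$, up to the first time $Y_1$ exceeds $\frac12$. It shows that no such
time exists. Since $2b\lambda>4$, the block ends at $Y=(0,-x)+O(\eta)$.

\smallskip\noindent\emph{Block $2^{2b}$.}
Here $Y_1-Y_2/2=x/2+O(\eta)$. If $Y_2<0$, then $u\le0$. If $Y_2>0$, then $Y_1>0$ and
$u=1$. Lemma~\ref{lem:relay} applies to $Y_2$ with the same $\lambda$, and the block
ends at $Y=(x/2,0)+O(\eta)$.

\smallskip\noindent\emph{Block $3^{b}$.}
While $Y_1>0$ we have $u\in\{0,1\}$ and $u-J(3)\in[0.4,1.8]$. Thus $Y_1$ stays
positive. Up to $O(\eta)$, both coordinates increase by the same amount, which lies
in $[0.4,1.8]$.

\smallskip\noindent\emph{Block $4^{3b}$.}
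While both coordinates are positive, $u=1$ and $u-J(4)\in[0.2,0.6]$. Thus both stay
positive. Up to $O(\eta)$, they increase by the same amount, which lies in
$[0.6,1.8]$.

\smallskip\noindent\emph{Blocks $5^{4b}$ and $7^{4b}$.}
Since $1-J(5)=O(\eta)$ and $d_7=0$, the vector $Y$ moves by $O(\eta)$, and $u$ stays
equal to $1$.

\smallskip
The first half therefore ends at $Y=(x/2+w,\,w)+O(\eta)$ with $w\in[1,3.6]$. For the
reflected vector $(-Y_2,-Y_1)$, the two quantities in (T2) equal $w$ and $(x+w)/2$
up to $O(\eta)$. Both lie in $[0.6,3.9]$.

Now apply the reflection $Y\mapsto(-Y_2,-Y_1)$, reverse the signs of $u$ and $J$, and
exchange the states $1\leftrightarrow2$, $3\leftrightarrow4$, $5\leftrightarrow6$,
$7\leftrightarrow8$. This preserves \eqref{eq:ranges}, the estimates on $J(5)$ and
$J(6)$, and the displayed values of $d_j$. It maps the second half of
\eqref{eq:word} to the first. So the same argument applies to the second half, and
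at the end of the round both quantities in (T2) lie in $[0.6,3.9]$. Since
$h_{k+1}/h_k=1+O(\eta)$, (T2) holds for $k+1$.

During the round, state $5$ was updated only with $u=1$, and state $6$ only with
$u=-1$. State $3$ was updated $b$ times with $u\in\{0,1\}$ and $3b$ times with
$u=-1$. Its average $u$ thus lies in $[-\frac34,-\frac12]$, and that of state $4$
lies in $[\frac12,\frac34]$. For each of these four states the average return is
within $2\eta$ of the average $u$. At states $7$ and $8$ it is at most $2+2\eta$ in
absolute value. By \eqref{eq:sum}, the final $J(j)$ is a convex combination of the
initial $J(j)$ and the average return. Hence (T1) is preserved.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Fix $\eta$ as in Proposition~\ref{prop:trap}. Round $k$ has $32b_k$ steps. It is
quiet if all partial sums of its noise are at most $\eta b_k/2$ in absolute value.
By the maximal inequality for sub-Gaussian martingales, this fails with conditional
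probability at most $2\exp(-\eta^2b_k/(256\varsigma^2))$, given the earlier rounds.
Choose $\beta$ so large that
\[
  \sum_{k\ge1}2(k+\beta)^{-\beta\eta^2/(256\varsigma^2)}\le\delta.
\]
For (a), take $N$ with $\sup_kh_k\le\eta$, and take $J_0\in\mathcal T_1$. With
probability at least $1-\delta$ all rounds are quiet. Then $J_t(5)=1+O(\eta)$ for all
$t$, whereas $J^*(5)\le-1+\eta$.

For (b), take $k_0\ge2$ with $h_k\le\eta$ for all $k\ge k_0$. The estimate at the
start of round $k_0$ is a surjective affine function of the earlier returns, whose
joint law has full support. It therefore lies in $\mathcal T_{k_0}$ with positive
probability, and the preceding argument applies from that round on.
\end{proof}

\section{A counterexample for every balanced order}\label{sec:all}

Consider a game with three coordinates. At each step a controller announces a number
$u$, and then a scheduler chooses the coordinate that receives it. The controller
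wants the averages received by the three coordinates to approach different targets
$f_1,f_2,f_3$. This is impossible against independent sampling. The next proposition,
proved in Appendix~\ref{app:controller}, says that it is possible against every
scheduler that keeps the counts close. Call a word over $\{1,2,3\}$
\emph{admissible} if, in each of its prefixes, the counts of any two letters differ
by at most $2B$.

\begin{proposition}[Finite controller]\label{prop:controller}
There are a vector $f\in\R^3\setminus\R\one$, a finite set $\Omega\subset\R^3$
containing $0$, and a function $U:\Omega\to\R$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item Along every admissible word $j_0j_1\cdots$, the sequence defined by $\xi_0=0$
and $\xi_{t+1}=\xi_t+(U(\xi_t)-f_{j_t})e_{j_t}$ stays in $\Omega$.
\item If $\xi,\xi'\in\Omega$ and $\xi-\xi'\in\operatorname{span}(\one,f)$, then
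$\xi-\xi'\in\R\one$.
\end{enumerate}
\end{proposition}

Property (ii) allows a greedy step to implement the controller.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\textbf{Step 1: affine scores.}
Complete $\one,f$ to a basis of $\R^3$, and let $x,y,z$ be the coordinate
functionals, in that order. For $a\in\Omega$ define the affine function
\[
  \psi_a(\xi)=-e^{x(a)}\bigl[1+x(\xi-a)+U(a)\,y(\xi-a)\bigr]
              +\Gamma\bigl[z(a)^2-2z(a)z(\xi)\bigr].
\]
We claim that, for large $\Gamma$,
\begin{equation}\label{eq:argmin}
  \psi_a(\xi)>\psi_\xi(\xi)\qquad\text{for all }\xi\in\Omega\text{ and }a\ne\xi.
\end{equation}
If $z(a)\ne z(\xi)$, the difference is $\Gamma(z(a)-z(\xi))^2$ plus a term
independent of $\Gamma$. If $z(a)=z(\xi)$, then (ii) gives $\xi-a=s\one$ with
$s\ne0$, and the difference is $e^{x(a)}(e^s-1-s)>0$. This proves the claim.

Add one more label $*$, with $U(*)=\min_\Omega U-1$ and
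$\psi_*(\xi)=o_*-x(\xi)-U(*)y(\xi)$. Choose the constant $o_*$ so large that
\eqref{eq:argmin} also holds for $a=*$. For $a\in A:=\Omega\cup\{*\}$, write
$\psi_a(\xi)=r_a\cdot\xi+o_a$. By construction,
\begin{equation}\label{eq:ra}
  r_a\cdot\one<0,\qquad r_a\cdot f=U(a)\,r_a\cdot\one.
\end{equation}

\medskip\noindent\textbf{Step 2: the MDP.}
Fix $\eps>0$ so that all the vectors $\one/3+\eps r_a$ are positive, and put
$\alpha_0=\max_a(1+\eps r_a\cdot\one)<1$. Let $\alpha\in(\alpha_0,1)$. States
$4,\dots,n$ are absorbing and cost nothing. Each of the states $1,2,3$ has action set
$A$. Action $a$ leads to states $1,2,3$ with the probabilities
\[
  p_a=\alpha^{-1}(\one/3+\eps r_a),
\]
whose sum is less than $1$. The remaining mass is split into probabilities $p_a^+$
and $p_a^-$ of moving to states $4$ and $5$, with
$p_a^+-p_a^-=\eps o_a/(\alpha K)$. This is possible for all $a$ if the constant $K$
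is large.

Action $a$ costs $(1-\alpha)U(a)$ if the next state is in $\{1,2,3\}$, and $U(a)$
otherwise. Its mean cost is $(1-\alpha p_a\cdot\one)U(a)$. If $a$ is used at all
three states, a trajectory from any of them is absorbed almost surely. When
absorption occurs at transition $k+1$, its discounted cost is
\[
  \sum_{l<k}\alpha^l(1-\alpha)U(a)+\alpha^kU(a)=U(a).
\]
The return of this policy is therefore exactly $U(a)$. By \eqref{eq:ra}, for
$i\le3$,
\begin{equation}\label{eq:Q}
  Q_i(a;J)=\frac13\sum_{j\le3}J(j)+\eps\sum_{j\le3}r_a(j)\bigl(J(j)-f_j\bigr)
  +\alpha\bigl(p_a^+J(4)+p_a^-J(5)\bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: the recursion runs the controller.}
Take $J_0=(f,\,K/N,\,-K/N,\,0,\dots,0)$. The updates of states $1,2,3$ form an
admissible word. Let $\xi\in\Omega$ be the point reached in
Proposition~\ref{prop:controller}(i) after those made before time $t$. We show by
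induction that
\begin{equation}\label{eq:ind}
  J_t(j)=f_j+\frac{\xi(j)}{N+n_t(j)}\quad(j\le3),\qquad
  J_t(4)=\frac{K}{N+n_t(4)},\qquad J_t(5)=\frac{-K}{N+n_t(5)}.
\end{equation}
All denominators are within $B$ of $m=N+t/n$. Substituting into \eqref{eq:Q} gives
\[
  Q_i(a;J_t)=\frac13\sum_{j\le3}J_t(j)+\frac{\eps}{m}\bigl(\psi_a(\xi)+O(1/N)\bigr),
\]
uniformly in $t$, $a$ and the schedule. For large $N$, \eqref{eq:argmin} shows that
$a=\xi$ is the unique greedy action at each of the states $1,2,3$. If $I_t\le3$, the
return is $U(\xi)$. Otherwise it is $0$. In both cases \eqref{eq:ind} holds at time
$t+1$.

Changing $J_0$ by $\zeta/N$ adds $\zeta(j)$ to the $j$th numerator in
\eqref{eq:ind}. Since \eqref{eq:argmin} consists of finitely many strict
inequalities, the induction is unaffected for small $\zeta$. This gives an open set
of initial estimates.

As $\Omega$ is finite, $J_t\to J^\infty=(f,0,\dots,0)$. States $1,2,3$ have identical
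actions, so $J^*$ is constant on them, while $f$ is not. Hence $J^\infty\ne J^*$.
Finally, $J^{\mu_t}(1)\ge\min_\Omega U=U(*)+1\ge J^*(1)+1$ for all $t$.
\end{proof}

\section{Mechanism and separation from the mean field}\label{sec:mech}

Allowing for ties turns \eqref{eq:ode} into the differential inclusion
\begin{equation}\label{eq:DI}
  \dot J\in\co\{J^\mu-J:\mu\text{ is greedy for }J\}.
\end{equation}
Up to a constant time change, this is the inclusion of~\cite{Chen} with uniform
frequencies. Chen's counterexample comes from a nonoptimal attractor of the mean
field. The instances of Theorem~\ref{thm:log} have no such attractor.

\begin{proposition}\label{prop:DI}
If $\eta$ is small enough, then for every MDP in $\mathcal O$ every solution of
\eqref{eq:DI} converges to $J^*$.
\end{proposition}

\begin{proof}
All policies satisfy $\|J^\mu\|\le3$ and $|J^\mu(i)-J^\mu(j)|\le2\eta$ for
$i,j\le6$. By variation of constants, every solution satisfies the same bounds in
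the limit superior. The coefficients in \eqref{eq:y} sum to zero, so
$\limsup y_i(J)\le-2\ell+O(\eta)<0$. Eventually $(-1,-1)$ is the only greedy policy,
and $J$ converges to its value. This policy is then greedy for its own value, so it
is optimal.
\end{proof}

The inclusion assumes that all states see the same mixture of greedy policies. Under
independent sampling they do, by the discrete analogue of the principle that Poisson
arrivals see time averages~\cite{Wolff}. Near a tie, however, the policy can change
as fast as the updated state does. If the schedule is partly predictable, the two can
synchronize. In Section~\ref{sec:log}, state $5$ is always evaluated under the worst
policy and state $6$ under the best one. Their true values agree under every policy
of the unperturbed MDP, but their estimates stay about $2$ apart. This false
difference sustains the tie.

To break the synchronization, it suffices that the returns imitate a frozen policy
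for a few stretches of $O(B_t)$ steps. Under overlap this has probability at least
$e^{-O(B_t)}$, and a path that fails must offer polynomially many opportunities by
time $t$. This comparison is the source of the threshold $\log t$.

\section{Discussion and future directions}\label{sec:disc}

For schedules with fixed frequencies, the three theorems answer the part of Chen's
question that concerns empirical normalization. Normalization alone does not
guarantee convergence. Together with overlap it does so for discrepancy up to a small
multiple of $\log t$, and that order cannot be improved. An implementation can always
enforce overlap by adding independent Gaussian noise to its returns. For sweeps, it
can also hold the policy fixed during each sweep, which gives the synchronous
algorithm of~\cite{Tsitsiklis}.

\paragraph{Limitations.}
Theorem~\ref{thm:conv} is asymptotic. Its constants depend on the number of policy
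values and on the probabilities in \eqref{eq:overlap}, and may be very poor. The MDP
of Theorem~\ref{thm:all} is finely tuned, has many actions, and needs a large $N$.
Unlike Theorem~\ref{thm:log}, that result is not claimed to survive perturbation of
the MDP.

\paragraph{Open problems.}
\begin{enumerate}[leftmargin=2em]
\item Is overlap needed for Markov samplers whose transition probabilities are all
positive?
\item With exact policy evaluation, does random reshuffling converge for almost every
MDP?
\item Under overlap and sweep schedules, how does the time of the last policy switch
grow as the noise level tends to zero?
\end{enumerate}

\appendix

\section{Construction of the finite controller}\label{app:controller}

Here $t$ indexes the letters $j_0j_1\cdots$ of an admissible word, $n_t\in\Z^3$
counts the first $t$ letters, and $|\cdot|$ is the Euclidean norm. The \emph{lag}
$d_t=t\one/3-n_t$ has zero sum, satisfies $|d_t|\le4B$, and takes finitely many
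values. Put
\[
  \kappa=48B^2+1,\qquad \phi_t=\kappa\one/3+d_t.
\]

\begin{lemma}[Stabilizing feedback]\label{lem:feedback}
There are $\lambda>0$ and $C<\infty$, depending only on $B$, such that along every
admissible word, every sequence in $\R^3$ with
\[
  X_0=0,\qquad X_{t+1}=X_t+(-\lambda\,\phi_t\cdot X_t+\zeta_t)\,e_{j_t},\qquad
  |\zeta_t|\le3,
\]
satisfies $|X_t|\le C$ for all $t$.
\end{lemma}

\begin{proof}
Consider a window of $m$ consecutive steps, and let $G=\sum_te_{j_t}\phi_t^\top$ over
the window. Write $c\in\R^3$ as $\bar c\one+c^\perp$ with $c^\perp\cdot\one=0$, and
put $\gamma_t=c\cdot d_t$. Then $|\gamma_t|\le4B|c^\perp|$ and
$\gamma_{t+1}-\gamma_t=-c^\perp(j_t)$. Summation by parts gives
\begin{align*}
  c^\top Gc&=\sum_t\bigl(\bar c-(\gamma_{t+1}-\gamma_t)\bigr)(\kappa\bar c+\gamma_t)\\
  &=m\kappa\bar c^{\,2}+\bar c\sum_t\gamma_t+\frac12\sum_tc^\perp(j_t)^2+O(|c|^2),
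\end{align*}
where the constant in the boundary term depends only on $B$. Each letter occurs at
least $m/3-8B$ times in the window, and
$4B|\bar c|\,|c^\perp|\le48B^2\bar c^{\,2}+|c^\perp|^2/12$. Hence
\[
  c^\top Gc\ge m\bigl(\bar c^{\,2}+|c^\perp|^2/12\bigr)-O(|c|^2)
  \ge\bigl(m/12-O(1)\bigr)|c|^2.
\]
Fix $m$ so large that $c^\top Gc\ge|c|^2$ for every window and every $c$.

Without the inputs $\zeta_t$, the window acts on $X$ by the matrix
$I-\lambda G+O(\lambda^2)$. For small $\lambda$ its operator norm is at most
$1-\lambda/2$, uniformly over windows. The inputs contribute a bounded amount per
window. So $X$ is bounded at the ends of the windows, and hence at all times.
\end{proof}

The lemma already keeps the errors bounded. To obtain property (ii), we run several
integer copies of it in parallel and store information in their residues modulo $3$.

\begin{proof}[Proof of Proposition~\ref{prop:controller}]
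\textbf{Step 1: channels.}
A \emph{channel} with label $k$ has a target $f^k\in\{0,1\}^3$ and a state
$X^k_t\in\Z^3$. It evolves by
\[
  X^k_0=0,\qquad X^k_{t+1}=X^k_t+\bigl(u^k_t-f^k(j_t)\bigr)e_{j_t}.
\]
The control $u_t^k$ is the least integer that is at least
$-\lambda\phi_t\cdot X^k_t$ and lies in a prescribed residue class modulo $3$.
Lemma~\ref{lem:feedback} gives $|X^k_t|\le C$, however the residues are prescribed.
We use three kinds of channel.

The \emph{main} channels have labels $0$ and $1$, targets $f^0=e_2$ and $f^1=e_3$,
and residue $0$. The \emph{core} $\Theta_t=(d_t,X^0_t,X^1_t)$ ranges over a finite
set, and $\Theta_{t+1}$ is determined by $\Theta_t$ and $j_t$.

The \emph{counter} channel has label $3$, target $0$ and residue $1$. Thus
$X^3_t\equiv n_t\pmod3$.

Fix an injection $\chi$ of the set of cores into $(\Z/3\Z)^r\setminus\{0\}$, for some
$r$. The $r$ \emph{memory} channels have labels $5,7,\dots,2r+3$ and target $0$. We
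index the coordinates of $\chi$ by these labels. Memory channel $k$ uses the residue
$\chi_k(\Theta_t)-\one\cdot X^k_t$. Whichever letter comes next,
\begin{equation}\label{eq:memory}
  \one\cdot X^k_{t+1}\equiv\chi_k(\Theta_t)\pmod3.
\end{equation}

\medskip\noindent\textbf{Step 2: packing the channels.}
Let $\tau$ be a transcendental number, and set
\[
  \xi_t=\sum_k\tau^kX^k_t,\qquad u_t=\sum_k\tau^ku^k_t,\qquad
  f=\sum_k\tau^kf^k=(0,1,\tau).
\]
Then $\xi_{t+1}=\xi_t+(u_t-f_{j_t})e_{j_t}$. The set $\Omega$ of all points $\xi_t$
reached by admissible words is finite.

\medskip\noindent\textbf{Step 3: decoding.}
Suppose that two admissible words lead to points $\xi$ and $\xi'$ with
$\xi-\xi'\in\operatorname{span}(\one,f)$. The functional
\[
  w(\xi)=\bigl(\xi(3)-\xi(1)\bigr)+\tau\bigl(\xi(1)-\xi(2)\bigr)
\]
vanishes on $\one$ and $f$, so $w(\xi)=w(\xi')$. Both sides are integer polynomials
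in $\tau$. Channel $k$ contributes only in degrees $k$ and $k+1$, and for $k\ge3$ no
other channel contributes there. So for each $k\ge3$, the two final states of channel
$k$ differ by an integer multiple of $\one$. In particular, their coordinate sums
agree modulo $3$.

If the sums of all memory channels are $0$ modulo $3$, then both words are empty, by
\eqref{eq:memory} and $\chi\ne0$. Otherwise both are nonempty, and \eqref{eq:memory}
shows that their cores agreed just before their last letters $j$ and $j'$. The lags
agreed at that point, so the count vectors differed by a multiple of $\one$. The
counter channel now gives $e_j-e_{j'}\in\Z\one+3\Z^3$, which forces $j=j'$. In either
case the final cores agree. The main channels are therefore equal and the others
differ by multiples of $\one$. This proves (ii).

If $\xi=\xi'$, then all channels agree by transcendence, and the cores agree by the
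argument just given. The next controls then agree as well. Thus $u_t=U(\xi_t)$ for a
well-defined function $U$ on $\Omega$, and (i) follows.
\end{proof}

\end{document}
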